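# Weak Convexity of Functions and the Infimal Convolution in Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

G. E. Ivanov proved that the class $\mathcal{RCWC}(\gamma)$ of regularly convolutionally weakly convex functions equals the class $\mathcal{WC}(\gamma)$ of weakly convex functions if the kernel $\gamma$ is coercive and is bounded and uniformly convex on bounded sets. Such kernels exist only on superreflexive spaces. We consider all convex coercive kernels that are bounded on bounded sets. We prove the equality on every reflexive space for locally 2-rotund kernels, which include the locally uniformly rotund ones. We show that it fails whenever the space is not reflexive or the kernel is not strictly convex. Hence a Banach space carries such a kernel with $\mathcal{RCWC}(\gamma)=\mathcal{WC}(\gamma)$ if and only if it is reflexive. Under our sufficient conditions, regularity can be tested on a single regularization $f\boxplus\gamma_t$. For locally uniformly rotund kernels it may also be relaxed by an error $o(t)$, but in general not by an error $O(t)$.

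*Keywords:* Weak convexity, infimal convolution, Lasry–Lions regularization, reflexivity, local uniform rotundity

*2020 Mathematics Subject Classification:* 41A65, 46B10, 49J52, 52A41

## 1. Convolutionally weakly convex functions

Throughout, $E$ is a real Banach space with dual $E^*$. The terminology follows Ivanov [7].

For $f:E\to\overline{\mathbb R}$ we write $\operatorname{dom}f$ for the set on which $f$ is finite, and we put $f_-(x)=-f(-x)$. The *infimal convolution* and the *deconvolution* of $f$ with a kernel $\gamma:E\to\mathbb R$ go back to Moreau [10]:
$$(f\boxplus\gamma)(x)=\inf_{y\in E}\big(f(y)+\gamma(x-y)\big),\qquad (f\boxminus\gamma)(x)=\sup_{y\in E}\big(f(y)-\gamma(y-x)\big).$$
Repeated operations are read from left to right. The definitions give
$$f\boxplus\gamma\boxminus\gamma\le f,\qquad (f\boxplus\gamma)_-=f_-\boxminus\gamma,\qquad (f\boxminus\gamma)_-=f_-\boxplus\gamma. \tag{1}$$

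For $t>0$ put $\gamma_t(x)=t\gamma(x/t)$. If $\gamma$ is convex, then
$$\gamma_{s+t}(a+b)\le\gamma_s(a)+\gamma_t(b), \tag{2}$$
with equality when $a/s=b/t$. It follows that
$$f\boxplus\gamma_s\boxplus\gamma_t=f\boxplus\gamma_{s+t},\qquad f\boxminus\gamma_s\boxminus\gamma_t=f\boxminus\gamma_{s+t}, \tag{3}$$
$$\gamma_-\boxplus\gamma_t=(\gamma_{1-t})_-,\qquad 0<t<1. \tag{4}$$

The class $\mathcal{CWC}(\gamma)$ of *convolutionally weakly convex* functions consists of those $f:E\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}f\ne\emptyset$ that are suprema of functions $c-\gamma(a-\cdot)$, where $a\in E$ and $c\in\mathbb R$. We write $f\in\mathcal{CWC}_-(\gamma)$ if $f_-\in\mathcal{CWC}(\gamma)$.

**Proposition 1.1** ([7, Lemmas 1.1 and 5.6]). *Let $f:E\to\mathbb R\cup\{+\infty\}$ and $\operatorname{dom}f\neq\emptyset$. Then*
$$f\in\mathcal{CWC}(\gamma)\iff f=g\boxminus\gamma\ \text{ for some } g:E\to\overline{\mathbb R}\iff f=f\boxplus\gamma\boxminus\gamma .$$
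*If $\gamma$ is convex and $0<t<T$, then $\mathcal{CWC}(\gamma_T)\subset\mathcal{CWC}(\gamma_t)$.*

Our basic assumption on the kernel is

**(A0)** $\gamma:E\to\mathbb R$ is convex, bounded on bounded sets, and *coercive*, that is, $\gamma(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

Such a kernel is bounded below, and it is Lipschitz on bounded sets. Let $\mathcal F(\gamma)$ be the class of lower semicontinuous functions $f:E\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}(f\boxplus\gamma)\ne\emptyset$. For continuous $\gamma$ we have $\mathcal{CWC}(\gamma)\subset\mathcal F(\gamma)$.

## 2. Regularization

We abbreviate $f^t=f\boxplus\gamma_t$. For $\gamma=\frac12\|\cdot\|^2$ on a Hilbert space, this is the Moreau–Yosida regularization, and $f\in\mathcal{CWC}(\gamma)$ implies $f^t\in\mathcal{CWC}(\gamma_{1-t})$ for $0<t<1$. That implication is behind the smoothness of the Moreau–Yosida and Lasry–Lions regularizations, but it can fail for other kernels.

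For this reason Ivanov [7] introduced the class $\mathcal{RCWC}(\gamma)$ of *regularly convolutionally weakly convex* functions. It consists of all $f\in\mathcal{CWC}(\gamma)$ such that
$$\forall\varepsilon\in(0,1)\ \exists\delta\in(0,1)\ \forall t\in(0,\delta):\quad f^t\in\mathcal{CWC}(\gamma_{1-\varepsilon}). \tag{5}$$

We measure the failure of (5) by the *defect*
$$d_{s,t}=f^t-\big(f^t\boxplus\gamma_s\boxminus\gamma_s\big),\qquad s,t>0,\quad s+t<1.$$
If (A0) holds and $f\in\mathcal F(\gamma)$, the defect is finite and nonnegative by Lemma 5.1 and (1). Condition (5) says that, for each $s\in(0,1)$, it vanishes identically when $t$ is small. We shall also study the formally weaker condition
$$\liminf_{t\to+0}\frac{d_{s,t}(x+tu)}{t}=0\qquad\text{for all } s\in(0,1),\ x\in\operatorname{dom}f,\ u\in E. \tag{6}$$

## 3. Weakly convex functions

For $t>0$ define the set of *rays of length $t$* of a function $f$ by
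$$R_t(f)=\{(x,u)\in\operatorname{dom}f\times E\mid f^t(x+tu)=f(x)+t\gamma(u)\}.$$
Thus a pair $(x,u)$ with $x\in\operatorname{dom}f$ belongs to $R_t(f)$ if and only if
$$f(x)+t\gamma(u)\le f(y)+\gamma_t(x+tu-y),\qquad\forall y\in E. \tag{7}$$
The $\gamma$-predifferential $\pi_\gamma f(x)$ of [6], [7] is the set of $u$ such that $(x,u)\in R_t(f)$ for some $t>0$. So the class of *weakly convex* functions is
$$\mathcal{WC}(\gamma)=\{f\in\mathcal F(\gamma)\mid R_t(f)\subset R_1(f)\ \text{ for all } t>0\}.$$

Let $\partial_F$ denote the Fréchet subdifferential: for $x\in\operatorname{dom}f$, the inclusion $p\in\partial_Ff(x)$ means $f(x+h)\ge f(x)+p(h)-o(\|h\|)$. For convex $\gamma$, let $\mathcal{SWC}(\gamma)$ be the class of $f\in\mathcal F(\gamma)$ such that
$$\partial_Ff(x)\cap\partial\gamma(u)\ne\emptyset\ \Longrightarrow\ (x,u)\in R_1(f).$$
For Legendre kernels on $\mathbb R^n$, a subgradient inequality of this kind is studied by Laude, Themelis and Patrinos [8] under the name of anisotropic weak convexity.

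The result we improve uses the assumption

**(A1)** $\gamma$ satisfies (A0) and is uniformly convex on every bounded convex set.

**Proposition 3.1** ([7, Theorem 4.4]). *Under* (A1), $\mathcal{RCWC}(\gamma)=\mathcal{WC}(\gamma)$.

Assumption (A1) forces $E$ to be superreflexive; apply [4, Theorem 2.4] to the restriction of $\gamma$ to the unit ball. The proof of Proposition 3.1 rests on a theorem of [6]: under (A1), for $f\in\mathcal{WC}(\gamma)$ and $t\in(0,1)$, the infimum defining $f^t(z)$ is attained at every $z$. Our proof does not need attainment at every point.

To state weaker assumptions, put
$$\Delta(u_1,\dots,u_n)=\sum_{i=1}^n\gamma(u_i)-n\gamma\Big(\frac1n\sum_{i=1}^nu_i\Big).$$
For convex $\gamma$, inequality (2) gives $0\le\Delta(u_1,u_2)\le\Delta(u_1,u_2,u_3)$. It also gives, for positive $\lambda_i$ with sum $\lambda$,
$$\sum_i\lambda_i\gamma(u_i)-\gamma_\lambda\Big(\sum_i\lambda_iu_i\Big)\ \ge\ \big(\min_i\lambda_i\big)\,\Delta(u_1,\dots,u_n). \tag{8}$$
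A minimizer is called *strong* if every minimizing sequence converges to it in norm. We use three conditions.

**(LUR)** For every $u\in E$: if $\Delta(u,u_k)\to0$, then $u_k\to u$.

**(L2R)** For every $u\in E$: if $(u_k)$ is bounded and $\sup_{k>j}\Delta(u,u_j,u_k)\to0$ as $j\to\infty$, then $u_k\to u$.

**(K)** For every $p\in E^*$, the function $\gamma-p$ has a strong minimizer, denoted by $u(p)$.

The first is local uniform rotundity. The second, *local 2-rotundity*, is the analogue for functions of a property of norms considered in [11]. The third is equivalent to Fréchet differentiability of the conjugate $\gamma^*$ on $E^*$, see [1].

**Lemma 3.2.** *For a kernel satisfying* (A0)*, each of the following conditions implies the next one:*

(a) (A1) *holds;*

(b) *$E$ is reflexive and* (LUR) *holds;*

(c) *$E$ is reflexive and* (L2R) *holds;*

(d) (K) *holds;*

(e) *$E$ is reflexive and $\gamma$ is strictly convex.*

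We rely on two theorems from Banach space theory.

**Proposition 3.3** (Preiss [14]). *A locally Lipschitz real function on an Asplund space, in particular on a reflexive space, is Fréchet differentiable on a dense set.*

**Proposition 3.4** (James' theorem for functions, [12], [16]). *Let $\gamma$ satisfy* (A0)*, and let $\gamma-p$ attain its infimum for every $p\in E^*$. Then the sublevel sets of $\gamma$ are weakly compact, and hence $E$ is reflexive.*

## 4. Main results

**Theorem 4.1.** *Let $E$ be reflexive and let $\gamma$ satisfy* (A0) *and* (L2R)*. Then*
$$\mathcal{RCWC}(\gamma)=\mathcal{WC}(\gamma)=\mathcal{SWC}(\gamma).$$

By Lemma 3.2, this contains Proposition 3.1. Much of it holds under the weaker condition (K).

**Theorem 4.2.** *Let $\gamma$ satisfy* (A0) *and* (K)*. For $f\in\mathcal F(\gamma)$ the following are equivalent:*

(i) $f\in\mathcal{RCWC}(\gamma)$;

(ii) *$f\in\mathcal{CWC}(\gamma)$, and $f^t\in\mathcal{CWC}(\gamma_{1-t})$ for every $t\in(0,1)$;*

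(iii) *for at least one $t\in(0,1)$, both $f\in\mathcal{CWC}(\gamma_t)$ and $f^t\in\mathcal{CWC}(\gamma_{1-t})$;*

(iv) $f\in\mathcal{SWC}(\gamma)$;

(v) *for every $t\in(0,1)$, the set $D_t(f)=\{x+tu\mid(x,u)\in R_1(f)\}$ is dense in $E$.*

*Every $f\in\mathcal{WC}(\gamma)$ has these properties. Conversely, they imply $f\in\mathcal{WC}(\gamma)$ if $f$ is weakly sequentially lower semicontinuous.*

Assertions (ii) and (iii) express the agreement of a forward and a backward Hopf–Lax solution. In $\mathbb R^n$, the regularity that results from such agreement was studied in [2].

The next theorem relaxes (5) itself. It strengthens Proposition 3.1 even in finite dimensions.

**Theorem 4.3.** *Let $\gamma$ satisfy* (A0) *and* (LUR)*. Every $f\in\mathcal F(\gamma)$ satisfying* (6) *belongs to $\mathcal{WC}(\gamma)$. If $E$ is also reflexive, then for $f\in\mathcal F(\gamma)$ condition* (6) *is equivalent to $f\in\mathcal{RCWC}(\gamma)$.*

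The next two theorems show which assumptions are necessary.

**Theorem 4.4.** *Let $\gamma$ satisfy* (A0)*. The classes $\mathcal{RCWC}(\gamma)$ and $\mathcal{WC}(\gamma)$ contain the same real-valued weakly sequentially continuous functions if and only if $E$ is reflexive and $\gamma$ is strictly convex. In particular, both conditions are necessary for $\mathcal{RCWC}(\gamma)=\mathcal{WC}(\gamma)$.*

**Theorem 4.5.** *Let $\gamma$ satisfy* (A0)*. The following are equivalent:*

(i) *$E$ is reflexive and $\gamma$ satisfies* (LUR)*;*

(ii) *$\mathcal{RCWC}(\gamma)=\mathcal{WC}(\gamma)$, and for all $f$ in this class, $t\in(0,1)$ and $z\in E$, every minimizer of $f+\gamma_t(z-\cdot)$ is strong.*

**Corollary 4.6.** *A Banach space admits a kernel satisfying* (A0) *with $\mathcal{RCWC}(\gamma)=\mathcal{WC}(\gamma)$ if and only if it is reflexive.*

**Corollary 4.7.** *Let $\dim E<\infty$ and let $\gamma:E\to\mathbb R$ be convex. Then $\mathcal{RCWC}(\gamma)=\mathcal{WC}(\gamma)$ if and only if $\gamma$ satisfies* (A1).

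**Example 4.8.** Take $\gamma=\|\cdot\|^2$. The $\ell_2$-sum of the $n$-dimensional spaces $\ell_{n+1}^n$, $n\in\mathbb N$, is reflexive and has a locally uniformly rotund norm [9]. So Theorem 4.1 applies. This space is not superreflexive, and no kernel on it satisfies (A1).

Condition (LUR) is not necessary for the equality of the two classes. A space is *fully 2-rotund* if every sequence with $\|u_k\|\to1$ and $\|u_j+u_k\|\to2$ as $j,k\to\infty$ converges. Such spaces are reflexive and strictly convex [5], and Polak and Sims [13] constructed one that is not locally uniformly rotund. In a fully 2-rotund space, the hypothesis of (L2R) gives $\Delta(u,u_k)\to0$ and $\Delta(u_j,u_k)\to0$. Hence $\|u_k\|\to\|u\|$ and $\|u_j+u_k\|\to2\|u\|$. Therefore $u_k$ converges to some $v$ with $\Delta(u,v)=0$, that is, to $u$. So Theorem 4.1 applies here as well.

**Example 4.9.** In Theorem 4.3, condition (6) cannot be replaced by $d_{s,t}=O(t)$. On $\mathbb R^2$ with the Euclidean norm, let $\gamma=\|\cdot\|^4$, $a=(1,0)$ and
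$$f=\max\{-\gamma(a-\cdot),\,-\gamma(-a-\cdot)\}.$$
By [7, Example 4.5], $f\in\mathcal{CWC}(\gamma)\setminus\mathcal{WC}(\gamma)$. Given $z$, let $\varphi$ be one of the two functions in the maximum with $\varphi(z)=f(z)$. By (4) and Proposition 1.1, $\varphi^t=(1-t)^{-3}\varphi\in\mathcal{CWC}(\gamma_s)$ when $s+t<1$. Hence $\varphi^t\le f^t\boxplus\gamma_s\boxminus\gamma_s\le f^t\le f$, and
$$0\le d_{s,t}(z)\le\big((1-t)^{-3}-1\big)|f(z)|.$$
The defect is thus $O(t)$ uniformly on bounded sets.

The results above determine the admissible spaces exactly. In infinite dimensions they leave a gap for the kernels: we do not know whether (K), or even strict convexity on a reflexive space, suffices under (A0) for the full equality $\mathcal{RCWC}(\gamma)=\mathcal{WC}(\gamma)$.

## 5. Proofs

Except in the proof of Corollary 4.7, the kernel satisfies (A0). The estimate behind the first lemma is adapted from the proof of [7, Lemma 5.2].

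**Lemma 5.1.** *Let $f\in\mathcal F(\gamma)$.*

(i) *Let $0<t_k\le\theta<1$, let $(z_k)$ be bounded, and let $f(z_k-t_kv_k)+t_k\gamma(v_k)$ be bounded above. If $\inf t_k>0$, then $(v_k)$ is bounded. If $t_k\to0$, then $t_kv_k\to0$.*

(ii) *For $t\in(0,1)$, the function $f^t$ is real-valued and Lipschitz on bounded sets.*

(iii) *$f^t\to f$ pointwise as $t\to+0$.*

**Proof.** Choose $a$ with $c=f^1(a)\in\mathbb R$, so that $f\ge c-\gamma(a-\cdot)$. Let $B$ be a bounded set. For $z\in B$, $t\in(0,\theta]$ and $v\ne0$, put $\sigma=\min\{t,1/\|v\|\}$. By convexity,
$$\gamma(a-z+tv)\le(t-\sigma)\gamma(v)+\gamma_{1-t+\sigma}(a-z+\sigma v).$$
The last term is bounded uniformly in $z,t,v$, since $1-t+\sigma\in[1-\theta,1]$ and $\|\sigma v\|\le1$. Hence there is $C=C(B,\theta)$ such that
$$f(z-tv)+t\gamma(v)\ge\min\{t\|v\|,1\}\frac{\gamma(v)}{\|v\|}-C. \tag{9}$$
Both statements in (i) follow from (9) and coercivity.

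Fix $t\in(0,1)$ and $y_0\in\operatorname{dom}f$. The function $f^t\le f(y_0)+\gamma_t(\cdot-y_0)$ is bounded above on $B$. By (9) there is a bounded set $Y$ such that
$$f^t(z)=\inf_{y\in Y}\big(f(y)+\gamma_t(z-y)\big),\qquad z\in B.$$
The function $f$ is bounded below on $Y$, and the functions $\gamma_t(\cdot-y)$, $y\in Y$, are uniformly bounded and uniformly Lipschitz on $B$. This proves (ii).

Finally, $f^t(x)\le f(x)+t\gamma(0)$. If $\liminf_{t\to+0}f^t(x)<f(x)$, there are $m<f(x)$, $t_k\to0$ and $v_k$ with $f(x-t_kv_k)+t_k\gamma(v_k)\le m$. By (i), $t_kv_k\to0$. As $\gamma$ is bounded below, this contradicts the lower semicontinuity of $f$. $\square$

Since $(\gamma_T)_t=\gamma_{Tt}$, the lemma also applies to $f\in\mathcal F(\gamma_T)$, with $(0,T)$ in place of $(0,1)$.

We shall use the identity
$$\gamma_-\Big(-\frac u2-\frac v2\Big)+\frac12\gamma(v)=\frac12\big(\Delta(u,v)-\gamma(u)\big). \tag{10}$$
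Together with Lemma 5.1(i) for $f=\gamma_-$ and $t_k=\frac12$, it shows that
$$\sup_k\Delta(u,v_k)<\infty\ \Longrightarrow\ (v_k)\text{ is bounded}. \tag{11}$$

**Proof of Lemma 3.2.** (a)$\Rightarrow$(b). Reflexivity follows from [4]. If $\Delta(u,u_k)\to0$, then $(u_k)$ is bounded by (11), and uniform convexity on a ball gives $u_k\to u$.

(b)$\Rightarrow$(c). Use $\Delta(u,u_j)\le\Delta(u,u_j,u_k)$.

(c)$\Rightarrow$(d). By reflexivity and coercivity, $\gamma-p$ attains its infimum $\mu$ at some $u$. Any minimizing sequence is bounded and satisfies
$$\Delta(u,u_j,u_k)\le(\gamma-p)(u_j)+(\gamma-p)(u_k)-2\mu.$$
So it converges to $u$.

(d)$\Rightarrow$(e). Reflexivity follows from Proposition 3.4. If $\gamma$ were affine on a nontrivial segment, then for a subgradient $p$ at its midpoint the whole segment would minimize $\gamma-p$. $\square$

**Lemma 5.2.** *Let $f:E\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous.*

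(i) *If $0<t<T$, then $R_T(f)\subset R_t(f)$.*

(ii) *If $(x_k,u_k)\in R_{t_k}(f)$ and $(x_k,u_k,t_k)\to(x,u,t)$ with $t>0$, then $(x,u)\in R_t(f)$.*

**Proof.** Part (i) is contained in [7, Lemma 5.5]: for $(x,u)\in R_T(f)$, formula (3) gives
$$f(x)+T\gamma(u)=f^T(x+Tu)\le f^t(x+tu)+(T-t)\gamma(u)\le f(x)+T\gamma(u).$$
For (ii), pass to the limit in (7). $\square$

The next lemma adapts to kernels a standard argument for nearest points, see [3].

**Lemma 5.3.** *Assume* (K)*. Let $h:E\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, $t>0$ and $g=h\boxplus\gamma_t$. Let $p\in\partial_Fg(z)$ and $u=u(p)$. Then every sequence $(v_k)$ with $h(z-tv_k)+t\gamma(v_k)\to g(z)$ converges to $u$. Moreover,*
$$(z-tu,u)\in R_t(h),\qquad p\in\partial_Fh(z-tu).$$

**Proof.** Put
$$\varepsilon_k=h(z-tv_k)+t\gamma(v_k)-g(z),\quad \delta_k=\sqrt{\varepsilon_k}+\tfrac1k,\quad \rho_k=1+\|u-v_k\|,\quad\lambda_k=\delta_k/\rho_k.$$
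For large $k$ we have $0<\lambda_k\le1$. The vector $\xi_k=\lambda_kt(u-v_k)$ has norm at most $t\delta_k$. Therefore
$$\begin{aligned}g(z)+p(\xi_k)-o(\delta_k)\le g(z+\xi_k)&\le h(z-tv_k)+t\gamma\big((1-\lambda_k)v_k+\lambda_ku\big)\\&\le g(z)+\varepsilon_k+\lambda_kt\big(\gamma(u)-\gamma(v_k)\big).\end{aligned}$$
Dividing by $\lambda_kt$ and using $\varepsilon_k=o(\delta_k)$, we obtain
$$(\gamma-p)(v_k)\le(\gamma-p)(u)+o(1)\rho_k.$$
By coercivity, $(v_k)$ is bounded. Hence it is a minimizing sequence for $\gamma-p$, and $v_k\to u$ by (K).

Such sequences exist, so lower semicontinuity gives $h(z-tu)+t\gamma(u)=g(z)$. Finally, $h(z-tu+\xi)\ge g(z+\xi)-t\gamma(u)$ for all $\xi$, with equality at $\xi=0$. Thus $p\in\partial_Fh(z-tu)$. $\square$

The following lemma takes the place of [7, Lemma 5.4] and needs only (K). We approximate by rays that extend in both directions. Their backward halves converge by Lemma 5.3, and this forces their forward halves to converge.

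**Lemma 5.4.** *Assume* (K)*. Let $s,t>0$ and $g\in\mathcal{CWC}(\gamma_s)\cap\mathcal{CWC}_-(\gamma_t)$. If $p\in\partial_Fg(z)$ or $p\in\partial_Fg_-(-z)$, then $u=u(p)$ satisfies*
$$(g\boxminus\gamma_t)(z-tu)+t\gamma(u)=g(z)=(g\boxplus\gamma_s)(z+su)-s\gamma(u). \tag{12}$$

**Proof.** By (1), the substitution $(g,z,s,t)\mapsto(g_-,-z,t,s)$ interchanges the two alternatives for $p$, and it interchanges the two equalities in (12).

The function $g$ is real-valued, so $h=g\boxminus\gamma_t$ is lower semicontinuous with values in $\mathbb R\cup\{+\infty\}$. By Proposition 1.1 and (1), $g=h\boxplus\gamma_t$. Since $h\boxplus\gamma_{s+t}=g\boxplus\gamma_s$ is finite somewhere, $h\in\mathcal F(\gamma_{s+t})$. By Lemma 5.1, $g$ is Lipschitz on bounded sets.

Lemma 5.3 gives the first equality in (12) whenever $p\in\partial_Fg(z)$. By symmetry, the second holds whenever $p\in\partial_Fg_-(-z)$. So both hold if $g$ has Fréchet derivative $p$ at $z$.

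By symmetry again, it remains to prove the second equality for $p\in\partial_Fg(z)$. By Proposition 3.3, choose points $z_k\to z$ of Fréchet differentiability of $g$, and put $u_k=u(g'(z_k))$. Then
$$h(z_k-tu_k)+t\gamma(u_k)=g(z_k),\qquad(z_k,u_k)\in R_s(g).$$
The sequence $(u_k)$ is bounded by Lemma 5.1(i). For $v_k=u_k+(z-z_k)/t$ we get
$$h(z-tv_k)+t\gamma(v_k)=g(z_k)+t\big(\gamma(v_k)-\gamma(u_k)\big)\to g(z).$$
Lemma 5.3 yields $v_k\to u$, hence $u_k\to u$. By Lemma 5.2(ii), $(z,u)\in R_s(g)$, which is the second equality. $\square$

**Lemma 5.5.** *The implications* (v)$\Rightarrow$(ii)$\Rightarrow$(i) *of Theorem 4.2 hold under* (A0) *alone.*

**Proof.** Assume (v), and fix $t\in(0,1)$ and $z\in E$. Choose $(x_k,u_k)\in R_1(f)$ with $z_k=x_k+tu_k\to z$. By Lemma 5.2(i), $f^t(z_k)=f(x_k)+t\gamma(u_k)$. So $(u_k)$ is bounded by Lemma 5.1, and
$$\begin{aligned}(f^1\boxminus\gamma_{1-t})(z)&\ge f^1(x_k+u_k)-\gamma_{1-t}(x_k+u_k-z)\\&=f^t(z_k)+(1-t)\Big(\gamma(u_k)-\gamma\Big(u_k+\frac{z_k-z}{1-t}\Big)\Big)\to f^t(z).\end{aligned}$$
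With (1) and (3), this gives $f^t=f^1\boxminus\gamma_{1-t}\in\mathcal{CWC}(\gamma_{1-t})$. Consequently,
$$f\ge f^1\boxminus\gamma=f^t\boxminus\gamma_t\ge f^t-t\gamma(0).$$
Letting $t\to+0$ and using Lemma 5.1(iii), we get $f=f^1\boxminus\gamma\in\mathcal{CWC}(\gamma)$. This proves (ii).

By Proposition 1.1, (ii) implies (5) with $\delta=\varepsilon$. $\square$

**Proof of Theorem 4.2.** We have (v)$\Rightarrow$(ii)$\Rightarrow$(i) by Lemma 5.5, and (ii)$\Rightarrow$(iii) by Proposition 1.1.

Fix $\tau\in(0,1)$. By Lemma 5.1 and Proposition 3.3, $f^\tau$ is Fréchet differentiable on a dense set. Let $z$ be a point of this set, let $p$ be the derivative there, and put $u=u(p)$ and $x=z-\tau u$. Lemma 5.3, applied to $h=f$ and to $h=f^t$ for $t<\tau$, gives
$$(x,u)\in R_\tau(f),\qquad p\in\partial_Ff(x),\qquad p\in\partial_Ff^t(x+tu)\quad(0<t\le\tau). \tag{13}$$
If $f\in\mathcal{WC}(\gamma)$ or $f\in\mathcal{SWC}(\gamma)$, then (13) yields $(x,u)\in R_1(f)$, so $z\in D_\tau(f)$. Thus weak convexity implies (v), and (iv)$\Rightarrow$(v).

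(i)$\Rightarrow$(v). Keep the notation of (13). Given $\varepsilon\in(0,1)$, take $\delta$ from (5) and $0<t<\min\{\delta,\tau\}$. Then $f^t\in\mathcal{CWC}(\gamma_{1-\varepsilon})$. Also $f^t\in\mathcal{CWC}_-(\gamma_t)$, because $(f^t)_-=f_-\boxminus\gamma_t$ is real-valued. With $T=t+1-\varepsilon$, Lemma 5.4 and (13) give
$$f^T(x+Tu)=f^t(x+tu)+(1-\varepsilon)\gamma(u)=f(x)+T\gamma(u).$$
By Lemma 5.2, $(x,u)\in R_{1-\varepsilon}(f)$ for every $\varepsilon$, and then $(x,u)\in R_1(f)$. So $z\in D_\tau(f)$.

(iii)$\Rightarrow$(v). Let $t$ be as in (iii) and put $g=f^t$. Then $g\in\mathcal{CWC}(\gamma_{1-t})\cap\mathcal{CWC}_-(\gamma_t)$, $g\boxminus\gamma_t=f$ and $g\boxplus\gamma_{1-t}=f^1$. By Lemma 5.4,
$$q\in\partial_Fg(y)\cup\partial_Fg_-(-y)\ \Longrightarrow\ \big(y-tu(q),u(q)\big)\in R_1(f). \tag{14}$$
For $\tau\ge t$, the density of $D_\tau(f)$ follows from (13) and (14).

Let $\tau<t$. Since $g_-\in\mathcal F(\gamma_t)$, the function $g_-\boxplus\gamma_{t-\tau}$ is Lipschitz on bounded sets. So for a dense set of points $w$ it has a Fréchet derivative $q$ at $-w$. By Lemma 5.3, $q\in\partial_Fg_-(-y)$ for $y=w+(t-\tau)u(q)$. Now (14) gives $(w-\tau u(q),u(q))\in R_1(f)$, that is, $w\in D_\tau(f)$.

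(v)$\Rightarrow$(iv). Let $p\in\partial_Ff(x)\cap\partial\gamma(u)$, so that $u=u(p)$. Take $t_k\in(0,\frac12]$ with $t_k\to0$. By (v) there are $(x_k,u_k)\in R_1(f)$ and $w_k\to u$ such that $x_k+t_ku_k=x+t_kw_k$. Since $(x_k,u_k)\in R_{t_k}(f)$,
$$f(x_k)+t_k\gamma(u_k)\le f(x)+t_k\gamma(w_k).$$
By Lemma 5.1(i), $x_k-x=t_k(w_k-u_k)\to0$. Estimating $f(x_k)$ from below by means of $p\in\partial_Ff(x)$ and dividing by $t_k$, we obtain
$$(\gamma-p)(u_k)\le(\gamma-p)(w_k)+o(1)\|w_k-u_k\|.$$
Coercivity and (K) give $u_k\to u$. By Lemma 5.2(ii), $(x,u)\in R_1(f)$. The five assertions are therefore equivalent.

Finally, let $f$ be weakly sequentially lower semicontinuous and satisfy (v). Let $(x,u)\in R_{2t}(f)$, where by Lemma 5.2(i) we may assume $2t<1$. Put $z=x+tu$, and choose $(x_k,u_k)\in R_1(f)$ with $x_k+tu_k\to z$. Then $f(x_k)+t\gamma(u_k)\to f^t(z)$, and $(u_k)$ is bounded. Passing to a subsequence, we have $u_k\to v$ and $x_k\to y=z-tv$ weakly. Now
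$$\liminf f(x_k)\ge f(y),\qquad\liminf\gamma(u_k)\ge\gamma(v),\qquad f(y)+t\gamma(v)\ge f^t(z).$$
Hence $\gamma(u_k)\to\gamma(v)$ and $f(y)+t\gamma(v)=f^t(z)=f(x)+t\gamma(u)$. For $p\in\partial\gamma(v)$, the sequence $(u_k)$ minimizes $\gamma-p$, so $u_k\to v$ in norm. By (7),
$$f(x)+2t\gamma(u)\le f(y)+\gamma_{2t}(tu+tv),$$
which reduces to $\Delta(u,v)\le0$. Strict convexity gives $v=u$. Thus $(x_k,u_k)\to(x,u)$, and $(x,u)\in R_1(f)$. $\square$

Prolonging a ray by means of a rotundity condition is a classical idea in the theory of suns [18]. It is also used in [7, Lemma 5.4]. In the next proof we approach the given ray at different times, so that the three-point condition (L2R) is enough.

**Proof of Theorem 4.1.** By Lemma 3.2 and Theorem 4.2,
$$\mathcal{WC}(\gamma)\subset\mathcal{RCWC}(\gamma)=\mathcal{SWC}(\gamma).$$
Let $f\in\mathcal{RCWC}(\gamma)$ and $(x,u)\in R_r(f)$. We must show that $(x,u)\in R_1(f)$, and we may assume $r<1$.

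Put $t_k=r(1-2^{-k})$ for $k\ge1$. The set $D_{t_k}(f)$ is dense and $f^{t_k}$ is continuous. In view of Lemma 5.2(i), there are $(x_k,u_k)\in R_1(f)$ such that
$$\|x_k+t_ku_k-x-t_ku\|\le4^{-k},\qquad|f(x_k)+t_k\gamma(u_k)-f(x)-t_k\gamma(u)|\le4^{-k}. \tag{15}$$
Since $t_k\in[r/2,r]$, Lemma 5.1(i) shows that $(u_k)$ is bounded.

Let $j<k$. Inequality (7) for the ray $(x_k,u_k)$, with $y=x_j$, reads
$$f(x_k)+\gamma(u_k)-f(x_j)\le\gamma(x_k+u_k-x_j). \tag{16}$$
By (15), the left side of (16) differs by at most $2\cdot4^{-j}$ from
$$t_j\gamma(u_j)+(t_k-t_j)\gamma(u)+(1-t_k)\gamma(u_k).$$
Likewise, the argument of $\gamma$ on the right side is within $2\cdot4^{-j}$ of
$$t_ju_j+(t_k-t_j)u+(1-t_k)u_k.$$
The three weights have sum $1$, and each is at least $c2^{-j}$, where $c=\min\{r/2,1-r\}$. Since $\gamma$ is Lipschitz on bounded sets, (8) and (16) give
$$c2^{-j}\Delta(u,u_j,u_k)\le C4^{-j},$$
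with $C$ independent of $j$ and $k$. By (L2R), $u_k\to u$. Then $x_k\to x$ by (15), and Lemma 5.2(ii) gives $(x,u)\in R_1(f)$. $\square$

**Proof of Theorem 4.3.** Let $f\in\mathcal F(\gamma)$ satisfy (6), let $(x,u)\in R_r(f)$, and fix $s\in(0,1)$. Choose $t_k\to+0$ with $t_k<\min\{r,s,1-s\}$ and $d_{s,t_k}(x+t_ku)=o(t_k)$. We have $f^{t_k}(x+t_ku)=f(x)+t_k\gamma(u)$. By the definition of the defect, there are $v_k\in E$ and $\eta_k\to0$ such that
$$f^{s+t_k}(x+t_ku+sv_k)-s\gamma(v_k)\ge f(x)+t_k\gamma(u)-t_k\eta_k.$$
Equivalently,
$$f(y)+\gamma_{s+t_k}(x+t_ku+sv_k-y)\ge f(x)+t_k\gamma(u)+s\gamma(v_k)-t_k\eta_k,\qquad\forall y\in E. \tag{17}$$
Taking $y=x$ and using (8), we get $\Delta(u,v_k)\le\eta_k$. So $v_k\to u$ by (LUR). In the limit, (17) becomes $(x,u)\in R_s(f)$. Letting $s\to1$, we obtain $(x,u)\in R_1(f)$. Thus $f\in\mathcal{WC}(\gamma)$.

If $E$ is reflexive, Theorem 4.1 now gives $f\in\mathcal{RCWC}(\gamma)$. Conversely, (5) implies (6). $\square$

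**Proof of Theorem 4.4.** *Sufficiency.* Let $E$ be reflexive, $\gamma$ strictly convex, and $f:E\to\mathbb R$ weakly sequentially continuous.

Suppose $f\in\mathcal{WC}(\gamma)$, and let $t\in(0,1)$ and $z\in E$. By Lemma 5.1(i) and weak compactness, the function $v\mapsto f(z-tv)+t\gamma(v)$ has a minimizer $v$. Then $(z-tv,v)\in R_t(f)\subset R_1(f)$. So $D_t(f)=E$, and $f\in\mathcal{RCWC}(\gamma)$ by Lemma 5.5.

Suppose $f\in\mathcal{RCWC}(\gamma)$, and let $(x,u)\in R_r(f)$ and $s\in(0,1)$. By (5), choose $0<t<\min\{r,1-s\}$ with $f^t\in\mathcal{CWC}(\gamma_s)$. Put $T=s+t$ and
$$\Psi(v)=f^T(x+tu+sv)-s\gamma(v)-f(x)-t\gamma(u).$$
Since $f^t=f^T\boxminus\gamma_s$ and $(x,u)\in R_t(f)$, we have $\sup\Psi=0$. On the other hand, $f^T(x+tu+sv)\le f(x)+\gamma_T(tu+sv)$, so (8) gives
$$\Psi(v)\le-\min\{s,t\}\,\Delta(u,v).$$
By (11), maximizing sequences of $\Psi$ are bounded. The function $f^T=\inf_w\big(f(\cdot-Tw)+T\gamma(w)\big)$ is weakly sequentially upper semicontinuous, and hence so is $\Psi$. Therefore $\Psi(v)=0$ for some $v$. Then $\Delta(u,v)=0$, so $v=u$, and $\Psi(u)=0$ means $(x,u)\in R_T(f)$. As $s\in(0,1)$ is arbitrary, Lemma 5.2 gives $(x,u)\in R_1(f)$.

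*Necessity of reflexivity.* Suppose $E$ is not reflexive. Let $N$ be the set of $p\in E^*$ for which $\gamma-p$ has no minimizer. We first show that $N$ is unbounded.

Choose $e\in E$ and $e^*\in E^*$ with $\|e\|=\|e^*\|=e^*(e)=1$. The space $E_0=\ker e^*$ is not reflexive. For $M>0$ put
$$\eta(y)=\min_{s\in\mathbb R}\big(\gamma(y+se)-Ms\big),\qquad y\in E_0.$$
This function is convex and does not exceed $\gamma$. It is bounded below and coercive, because $\gamma-Me^*$ has both properties and $\|y+se\|\ge\|y\|/2$. So $\eta$ satisfies (A0) on $E_0$. By Proposition 3.4, there is $q\in E_0^*$ such that $\eta-q$ has no minimizer. The functional $p(y+se)=q(y)+Ms$ then belongs to $N$, and $\|p\|\ge M$.

Fix $p_0\in N$. The set $U=\{a\in E\mid(\gamma-p_0)(a)\le\inf(\gamma-p_0)+1\}$ is bounded. So we can choose $p_1\in N$ with
$$\|p_1\|>\sup\{\gamma(a+h)-\gamma(a)+1\mid a\in U,\ \|h\|\le1\}. \tag{18}$$
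Put $f=\min\{p_0,p_1\}$. This function is weakly continuous, and it belongs to $\mathcal F(\gamma)$ by coercivity.

The function $f$ has no rays. Indeed, if $(x,u)\in R_t(f)$ and $f(x)=p_i(x)$, then (7) and $f\le p_i$ give $\gamma(u)\le p_i(u-v)+\gamma(v)$ for all $v$. This contradicts $p_i\in N$. Thus $f\in\mathcal{WC}(\gamma)$.

Suppose $f\in\mathcal{CWC}(\gamma)$. Since $f(0)=0$, there are $a$ and $c$ with $c-\gamma(a-\cdot)\le f$ and $c-\gamma(a)\ge-1$. Hence
$$p_i(h)\le\gamma(a+h)-\gamma(a)+1,\qquad h\in E,\quad i=0,1.$$
For $i=0$ this says $a\in U$, and for $i=1$ it then contradicts (18). So $f\notin\mathcal{CWC}(\gamma)$, and in particular $f\notin\mathcal{RCWC}(\gamma)$.

*Necessity of strict convexity.* Suppose $\gamma$ is affine on $[a,b]$ with $a\ne b$. Put $m=(a+b)/2$ and take $p\in\partial\gamma(m)$. Then $\gamma-p$ equals its minimum value $\mu$ on $[a,b]$. Choose $q\in E^*$ with $q(a)\ne q(b)$, and define
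$$\varphi(\sigma)=\inf\{(\gamma-p)(v)\mid q(v)=\sigma\},\qquad f(x)=p(x)-\varphi(-q(x)).$$
The function $\varphi:\mathbb R\to\mathbb R$ is convex and coercive, and it equals $\mu$ on $q([a,b])$. The function $f$ is weakly continuous. For $0<t\le1$,
$$f^t(z)=p(z)+\inf_{\sigma\in\mathbb R}\big(t\varphi(\sigma)-\varphi(t\sigma-q(z))\big). \tag{19}$$
Write $f^0=f$. By (2) for $\varphi$, including its equality case, for $0\le t<1$ we get
$$f^t(z)=p(z)-\varphi_{1-t}(-q(z))=\sup_{y\in\ker q}\big(p(y)-\gamma_{1-t}(y-z)\big).$$
So $f$ satisfies assertion (ii) of Theorem 4.2, and $f\in\mathcal{RCWC}(\gamma)$ by Lemma 5.5.

Furthermore, $f(-m)=-\gamma(m)$ and
$$f^{1/2}(-m+a/2)=f^{1/2}(-b/2)=-\tfrac12\gamma(b)=f(-m)+\tfrac12\gamma(a).$$
Thus $(-m,a)\in R_{1/2}(f)$. However, $q(a-m)\ne0$, and the slopes of $\varphi$ tend to $\pm\infty$ at $\pm\infty$. So (19) gives $f^1(a-m)=-\infty$. Hence $(-m,a)\notin R_1(f)$ and $f\notin\mathcal{WC}(\gamma)$. $\square$

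**Proof of Theorem 4.5.** (i)$\Rightarrow$(ii). The classes coincide by Theorem 4.1. Let $x=z-tu$ minimize $f+\gamma_t(z-\cdot)$. Then $(x,u)\in R_t(f)\subset R_1(f)$. For a minimizing sequence $y_k=z-tv_k$, we have
$$f(y_k)+t\gamma(v_k)\to f(x)+t\gamma(u),$$
while (7) gives
$$f(x)+\gamma(u)\le f(y_k)+\gamma\big(tv_k+(1-t)u\big).$$
By (8), these relations imply $\Delta(u,v_k)\to0$. So $v_k\to u$ and $y_k\to x$.

(ii)$\Rightarrow$(i). The space is reflexive by Theorem 4.4. By (4) and Proposition 1.1, $\gamma_-\in\mathcal{RCWC}(\gamma)$. Take $f=\gamma_-$, $t=\frac12$ and $z=-u/2$. By (10), the point $-u$ is a minimizer, and $-(u+u_k)/2$ is a minimizing sequence whenever $\Delta(u,u_k)\to0$. Hence $u_k\to u$. $\square$

**Proof of Corollary 4.6.** Necessity follows from Theorem 4.4. Every reflexive space has an equivalent locally uniformly rotund norm [17]. Its square satisfies (A0) and (LUR), so Theorem 4.1 applies. $\square$

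**Proof of Corollary 4.7.** Sufficiency is Proposition 3.1. Assume that the classes coincide. Let $f(0)=0$ and $f=+\infty$ elsewhere. Then $f^t=\gamma_t$ for all $t>0$, so $f\in\mathcal{WC}(\gamma)\subset\mathcal{CWC}(\gamma)$. By Proposition 1.1,
$$\sup_{y\in E}\big(\gamma(y)-\gamma(y-x)\big)=+\infty,\qquad\forall x\ne0.$$
The left side is the recession function of $\gamma$, so $\gamma^*$ is finite everywhere [15, Theorem 8.5 and Corollary 13.3.1]. In finite dimensions, $\gamma^*$ is then bounded on bounded sets, and therefore $\gamma$ is coercive. Thus (A0) holds. By Theorem 4.4, $\gamma$ is strictly convex, and by compactness it is uniformly convex on bounded convex sets. $\square$
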